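\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\rmin}{\underline{r}}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\poly}{\operatorname{poly}}

\title{Short Proofs for Bayesian Calibrated Click-Through Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a calibrated click-through auction, the seller ranks bidders using estimates of their click-through rates (CTRs), and each estimate must equal the expected CTR conditional on that estimate. Chen, Li, Xu and Zuo proved two theorems on choosing these estimates to maximize revenue. We give short, self-contained proofs of both.

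The first is an FPTAS for a constant number of bidders. As in the original proof, CTRs are bounded away from zero and values are independent, with bounded densities and finite second moments. The original proof rounds signals to a grid and then repairs their calibration. We require only that each posterior mean lie in a short interval, which is a linear constraint, and then announce that mean. No repair is needed.

The second is a prior-free $0.995\,(\underline f/\overline f)^2$-approximation for two symmetric bidders whose value density lies between $\underline f$ and $\overline f$ on its support $[0,c]$. We obtain it from one fixed lottery with ten outcomes and the AM--GM inequality, without the original monotone hazard rate assumption.
\end{abstract}

\section{Introduction}

Online advertising is often sold by the click. An advertiser reports what a click is worth to her, and the platform multiplies this bid by an estimate of her \emph{click-through rate} (CTR). The highest product wins the slot, and the winner pays, for each click, the least bid with which she would still have won. With one slot, truthful bidding is dominant whatever the estimates are. The estimates do determine the winner and the price, so a platform that knows the true CTRs has reason to choose them carefully.

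Bergemann, D\"utting, Paes Leme and Zuo~\cite{BDPZ} posed this as an information design problem. The estimates are private signals that must be \emph{calibrated}: given her signal, a bidder's expected CTR equals that signal. They took the bidders' values to be known. Chen, Li, Xu and Zuo~\cite{CLXZ} introduced the version with random values. They gave an FPTAS for a constant number of bidders and a prior-free scheme for two symmetric bidders.

Calibration accounts for much of the length of both proofs in~\cite{CLXZ}. Each fixes the numerical signals first and then arranges the probabilities so that those numbers are correct. Here we work in the opposite order. We choose a distribution of abstract labels and let each signal be the posterior mean of its label. Every scheme of this form is calibrated.

\subsection{Results}

Theorem~\ref{thm:fptas} is the FPTAS of~\cite[Theorem 3.1]{CLXZ}, for CTRs bounded away from zero and independent values with bounded densities and finite second moments. The condition on densities is called ``no point mass'' in~\cite{CLXZ}, whose proof takes this phrase to mean that each density has a finite maximum. We use the same meaning. If the phrase is read as mere absence of atoms, neither proof gives a polynomial running time; Appendix~\ref{app:mass} says what our proof gives then.

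The original argument sets aside some probability mass, rounds each signal toward the middle of its range, restores every calibration equation with mass taken from extreme CTRs, bounds the total mass spent, and disposes of the remainder. We replace these steps by two applications of the tower property. The output is still exactly calibrated, and the lower bound on marginal CTR probabilities assumed in~\cite{CLXZ} is not needed. The only other ingredient is Lipschitz continuity of revenue, which we prove in a few lines.

Theorem~\ref{thm:sym} is the prior-free guarantee of~\cite[Theorem 4.2]{CLXZ}, for two symmetric bidders with value density between $\underline f$ and $\overline f$ on $[0,c]$. The original scheme uses a geometric sequence of signals whose length depends on the CTRs. Its worst case is located by studying where the length changes and proving two monotonicity lemmas. We instead make the \emph{posterior probabilities} geometric. One lottery then serves all CTRs, and one inequality bounds its loss. Neither continuity of the density nor a monotone hazard rate is used.

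\subsection{Additional Related Works}

Grouping posterior means into intervals is an existing technique. The closest use we know is by Qiao~\cite[Section 3.2 and Lemma 6]{Qiao}. He merges the calibrated predictions in each short interval, requires their average to stay in that interval, and evaluates costs at its midpoint. This gives a dynamic programming PTAS for the calibration distance of a single predictor. In persuasion, Candogan~\cite{Candogan} gives a convex program for payoffs that are increasing step functions of the posterior mean. Linear programs that confine posterior statistics to cells appear in~\cite{YChen,LiChen}, and the latter also recovers the actual means afterwards. Our program can be viewed as a standard obedience program~\cite{KG,BM} whose ``actions'' are intervals. Our contribution in Section~\ref{sec:general} is to show that this technique, applied to each bidder separately, removes the main difficulty in~\cite{CLXZ}.

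In Section~\ref{sec:sym}, the idea of giving the bidders adjacent rungs of a ladder of signals, and the recurrence for the weights, come from the ``dispersion along the diagonal'' of~\cite{BDPZ}, which~\cite{CLXZ} also uses. The optimal signal ratio for uniform values and the comparison of a general density with the uniform one are from~\cite{CLXZ}; we include their short proofs. The choice of ladder and the bound on its loss are what we add.

Approximation schemes for other calibrated design problems are given by Feng and Tang~\cite{FT} and by Du, Tang, Wang and Zhang~\cite{DTWZ}. We know of no earlier proof of either theorem besides that in~\cite{CLXZ}.

\section{Preliminaries}

There are $n\ge2$ bidders and one slot. Bidder $i$ has a value per click $v_i\ge0$ with distribution function $F_i$ and density $f_i$. The values are independent, and their supports may be unbounded. The seller observes a CTR vector $r$ drawn from an arbitrary distribution $\lambda$ on $\mathcal R^n$, where $\mathcal R\subset[\rmin,1]$ is finite and $0<\rmin<1$.

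\medskip\noindent\textbf{Calibrated Signaling.}
A signaling scheme $\pi$ draws a vector $s\in[0,1]^n$ from a distribution depending on $r$. The pair $(r,s)$ is independent of the values. The scheme is \emph{calibrated} if
\[
\E[r_i\mid s_i]=s_i\qquad\text{for every } i.
\]
In that case $s\in[\rmin,1]^n$ almost surely. We use the following standard fact.

\begin{observation}\label{obs}
If $s_i=\E[r_i\mid Y_i]$ for some random variables $Y_1,\dots,Y_n$, then the scheme is calibrated.
\end{observation}
\begin{proof}
Since $s_i$ is a function of $Y_i$, we have $\E[r_i\mid s_i]=\E\big[\E[r_i\mid Y_i]\bigm| s_i\big]=s_i$.
\end{proof}

\noindent\textbf{The Seller's Problem.}
Bidders bid their values. The bidder $i$ with the largest $v_is_i$ wins and pays
\[
p_i(s)=\max_{j\ne i}\frac{v_js_j}{s_i}
\]
per click, so the seller earns $r_ip_i(s)$. Let $R(r,s)$ be the expectation of these earnings over the values, and let $\Rev(\pi)=\E[R(r,s)]$. Write $\OPT$ for the supremum of $\Rev(\pi)$ over all calibrated schemes, including those with infinitely many signals.

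The linear program below, like that of~\cite{CLXZ}, has values of $R$ as its objective coefficients, and we assume these can be evaluated. Inputs are rational, and running times suppress polynomial factors in their bit length.

\section{Click-Through Auctions in General Environments}\label{sec:general}

\begin{theorem}\label{thm:fptas}
Suppose that $f_i\le M$ and $\E[v_i^2]\le Q$ for all $i$. For every $\eps\in(0,1)$, a calibrated scheme $\pi$ with $\Rev(\pi)\ge(1-O(\eps))\,\OPT$ can be computed in time $\poly(|\mathcal R|^n,(n/\eps)^n)$. The constant in $O(\eps)$ depends only on $\rmin$, $M$, $Q$ and $\E[\min(v_1,v_2)]$.
\end{theorem}

The algorithm chooses the interval in which each signal will lie and lets Bayes' rule determine the signal itself. Divide $[\rmin,1]$ into $m$ closed intervals $I_j=[a_{j-1},a_j]$ of equal length. For a vector of \emph{labels} $k\in[m]^n$, let $B_k=I_{k_1}\times\dots\times I_{k_n}$ and let $c_k$ be the center of this box.

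\begin{algorithm}\label{alg:lp}
Find a joint distribution $y$ of CTRs and labels that solves
\begin{equation}\label{lp}
\begin{aligned}
\max_{y\ge0}\quad&\sum_{r,k}y(r,k)\,R(r,c_k)\\
\text{subject to}\quad&\sum_k y(r,k)=\lambda(r)&&\forall r,\\
&\sum_{r,k:\,k_i=j}y(r,k)(r_i-a_{j-1})\ge0,\qquad
\sum_{r,k:\,k_i=j}y(r,k)(a_j-r_i)\ge0&&\forall i,j.
\end{aligned}
\end{equation}
On observing $r$, draw $k$ with probability $y(r,k)/\lambda(r)$ and send bidder $i$ the signal $s_i=\E_y[r_i\mid k_i]$.
\end{algorithm}

The last line of \eqref{lp} says exactly that $\E_y[r_i\mid k_i]\in I_{k_i}$ almost surely. The next lemma shows that the position of a signal within its interval matters little.

\begin{lemma}\label{lem:lip}
Let $L=2(\sqrt Q+MQ/\rmin)/\rmin^2$. For all $r$ and all $s,s'\in[\rmin,1]^n$,
\[
|R(r,s)-R(r,s')|\le n^2L\,\|s-s'\|_\infty .
\]
\end{lemma}
\begin{proof}
The price $p_i(s)$ is independent of $v_i$. Apart from ties, which have probability zero, bidder $i$ wins exactly when $v_i>p_i(s)$. Hence
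\begin{equation}\label{eq:posted}
R(r,s)=\sum_i r_i\,\E\big[g_i(p_i(s))\big],\qquad\text{where } g_i(p)=p\,(1-F_i(p)).
\end{equation}
For $p,p'\ge0$,
\begin{equation}\label{eq:g}
|g_i(p)-g_i(p')|\le|p-p'|+p\,|F_i(p)-F_i(p')|\le(1+Mp)\,|p-p'|.
\end{equation}
Put $V=\max_jv_j$ and $\delta=\|s-s'\|_\infty$. Since $s_j/s_i\le1/\rmin$ and $|s_j/s_i-s'_j/s'_i|\le2\delta/\rmin^2$, we have $p_i(s)\le V/\rmin$ and $|p_i(s)-p_i(s')|\le2\delta V/\rmin^2$. Each of the $n$ terms in \eqref{eq:posted} therefore changes by at most $(2\delta/\rmin^2)\,\E[V+MV^2/\rmin]$. This is at most $nL\delta$, because $\E[V]\le n\sqrt Q$ and $\E[V^2]\le nQ$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fptas}]
We pass between calibrated schemes and feasible points of \eqref{lp} in both directions.
\begin{enumerate}
\item[a)] Given a calibrated scheme, let $k_i$ be the index of the first interval containing $s_i$. As $k_i$ is a function of $s_i$, we have $\E[r_i\mid k_i]=\E[s_i\mid k_i]\in I_{k_i}$. So the distribution of $(r,k)$ is feasible.
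\item[b)] Given a feasible $y$, the signals $s_i=\E_y[r_i\mid k_i]$ are calibrated by Observation~\ref{obs}, and $s_i\in I_{k_i}$ by feasibility.
\end{enumerate}
In both cases $s\in B_k$ almost surely. So the revenue $\E[R(r,s)]$ and the objective $\E[R(r,c_k)]$ differ by at most
\[
\omega=\max_{r,k}\,\sup_{s\in B_k}|R(r,s)-R(r,c_k)|.
\]
Let $\mathrm{LP}$ be the optimal value of \eqref{lp} and let $\pi$ be the output of Algorithm~\ref{alg:lp}. Applying b) and then a) gives
\begin{equation}\label{eq:main}
\Rev(\pi)\ \ge\ \mathrm{LP}-\omega\ \ge\ \OPT-2\omega .
\end{equation}

Take $m=\lceil n^2/\eps\rceil$. Lemma~\ref{lem:lip} gives $2\omega\le n^2L/m\le L\eps$. Full disclosure, $s=r$, is calibrated and earns the second largest of the numbers $v_ir_i$. Thus $\OPT\ge\rmin\,\E[\min(v_1,v_2)]>0$, and
\[
\Rev(\pi)\ge\Big(1-\frac{L\eps}{\rmin\,\E[\min(v_1,v_2)]}\Big)\OPT .
\]
The program has $|\mathcal R|^nm^n$ nonnegative variables and $|\mathcal R|^n+2nm$ constraints, where $m\le(n/\eps)^3$. Each signal is a ratio of two linear functions of its solution. The running time follows.
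\end{proof}

The function $R$ enters \eqref{lp} only through the objective. Evaluating it with additive error $\eta$ therefore costs at most $2\eta$ more revenue and leaves calibration exact. Moreover, \eqref{eq:main} uses nothing about the auction, so, as in~\cite{CLXZ}, the method applies to other revenue functions that are Lipschitz in the signals. For example, suppose that the top-ranked bidder gets the slot only if her value is at least a reserve price $p_0$, and then pays $\max\{p_0,p_i(s)\}$ per click.

\begin{corollary}
Fix $n$, $\rmin$ and value distributions as in Theorem~\ref{thm:fptas}, and a reserve price $p_0>0$ with $F_i(p_0)<1$ for all $i$. A calibrated $(1-O(\eps))$-approximate scheme for the auction with this reserve can be computed in time $\poly(|\mathcal R|,1/\eps)$.
\end{corollary}
\begin{proof}
Formula \eqref{eq:posted} holds with $\max\{p_0,p_i(s)\}$ in place of $p_i(s)$. This price is at most $p_0+V/\rmin$ and changes by no more than $p_i(s)$ does. So Lemma~\ref{lem:lip} holds with $(1+Mp_0)L$ in place of $L$. The slot is sold whenever all values exceed $p_0$, so $\OPT\ge\rmin\,p_0\prod_i(1-F_i(p_0))>0$. Now apply \eqref{eq:main}.
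\end{proof}

\section{Click-Through Auctions in Symmetric Environments}\label{sec:sym}

In this section there are two bidders and the environment is \emph{symmetric}: the values are i.i.d.\ and $\lambda(r_1,r_2)=\lambda(r_2,r_1)$. Following~\cite{CLXZ}, we now allow CTRs anywhere in $[0,1]$. We set $R(r,(0,0))=0$; a calibrated scheme sends $(0,0)$ only when both CTRs vanish. A scheme is \emph{prior-free} if it does not depend on the value distribution.

\begin{theorem}\label{thm:sym}
There is a prior-free scheme $\pi$, computable with $O(1)$ arithmetic operations per CTR vector, that is calibrated in every symmetric two-bidder environment. If the values are supported on $[0,c]$ and their density satisfies $0\le\underline f\le f\le\overline f<\infty$ there, then
\[
\Rev(\pi)\ge0.995\,(\underline f/\overline f)^2\,\OPT .
\]
\end{theorem}

We design the scheme for uniform values and transfer the guarantee at the end. Write $h$ for the larger CTR and $hl$ for the smaller, where $l\in[0,1]$. If the CTRs are equal, take $l=1$. Call the bidder with the larger CTR \emph{high} and the other \emph{low}, breaking ties arbitrarily.

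\subsection{The Optimal Signal Ratio}

Let $U(r,s)$ be the value of $R(r,s)$ when values are uniform on $[0,c]$. Define
\[
x(l)=\frac{3+l}{4},\qquad U^*(r)=\frac{c\,h\,x(l)^2}{3}.
\]

\begin{lemma}\label{lem:ratio}
For all $r,s$ we have $U(r,s)\le U^*(r)$. If the high bidder receives $\sigma>0$ and the low bidder receives $x\sigma$ with $x\in[0,1]$, then
\begin{equation}\label{eq:loss}
U(r,s)=U^*(r)\Big(1-\Big(\frac{x}{x(l)}-1\Big)^2\Big).
\end{equation}
\end{lemma}
\begin{proof}
By scaling, assume $c=1$. If a signal is zero, the revenue is zero and both claims hold. Otherwise let $x\in(0,1]$ be the smaller signal divided by the larger. In \eqref{eq:posted}, the CTRs of the bidders with the larger and the smaller signal have the respective coefficients
\[
\int_0^1xv\,(1-xv)\,dv=\frac x2-\frac{x^2}3
\qquad\text{and}\qquad
\int_0^x\frac vx\Big(1-\frac vx\Big)dv=\frac x6 .
\]
The first is at least the second, so it is best to give the larger signal to the high bidder. The revenue is then
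\[
h\Big(\frac x2-\frac{x^2}3+\frac{lx}6\Big)=\frac h3\Big(x(l)^2-(x-x(l))^2\Big).\qedhere
\]
\end{proof}

\subsection{Construction of the Signaling Scheme}

Let $t_k=(3/4)^k$ for $0\le k\le9$, and let $t_{10}=0$. Let $(w_0,\dots,w_9)$ be the probability vector determined by
\begin{equation}\label{eq:w}
w_k=\frac{t_k}{1-t_k}\,w_{k-1}\qquad(1\le k\le9).
\end{equation}
These are absolute constants. Put $w_{-1}=w_{10}=0$.

\begin{algorithm}\label{alg:ladder}
On observing $r$, let $\sigma_k=h\,(l+(1-l)t_k)$ for $0\le k\le10$. Draw $k\in\{0,\dots,9\}$ with probability $w_k$. Send $\sigma_k$ to the high bidder and $\sigma_{k+1}$ to the low bidder.
\end{algorithm}

\begin{lemma}\label{lem:cal}
The scheme of Algorithm~\ref{alg:ladder} is calibrated.
\end{lemma}
\begin{proof}
Let $k_i$ be the index of the signal sent to bidder $i$. By Observation~\ref{obs}, it suffices to show that $\E[r_i\mid h,l,k_i]=\sigma_{k_i}$. This is clear if $l=1$. Otherwise, by symmetry, bidder $i$ is high with probability $1/2$ given $(h,l)$. She receives index $k$ with probability $w_k$ if she is high and $w_{k-1}$ if she is low. Her posterior probability of being high is therefore $w_k/(w_k+w_{k-1})=t_k$, for every $0\le k\le10$. Her expected CTR is $t_kh+(1-t_k)hl=\sigma_k$.
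\end{proof}

\subsection{Proof of Theorem~\ref{thm:sym}}

\begin{proof}
Let $\pi$ be the scheme of Algorithm~\ref{alg:ladder}, which is calibrated by Lemma~\ref{lem:cal}. We first show that
\begin{equation}\label{eq:unif}
\E[U(r,s)\mid r]\ge0.995\,U^*(r)\qquad\text{for every }r.
\end{equation}
This is trivial if $h=0$, so by scaling assume $h=1$. By \eqref{eq:loss}, outcome $k$ loses the fraction $d_k=(x_k/x(l)-1)^2$ of $U^*(r)$, where $x_k=\sigma_{k+1}/\sigma_k$.

For $k\le8$ we have $\sigma_{k+1}=(3\sigma_k+l)/4$, and so
\[
\frac{x_k}{x(l)}-1=\frac{l\,(1-\sigma_k)}{(3+l)\,\sigma_k}=\frac{l\,(1-l)(1-t_k)}{(3+l)\,\sigma_k}.
\]
The AM--GM inequality gives $\sigma_k^2=(t_k+l(1-t_k))^2\ge4t_k\,l(1-t_k)$ and $l(1-l)^2\le4/27$. Hence
\[
d_k\le\frac{l(1-l)^2}{4(3+l)^2}\cdot\frac{1-t_k}{t_k}\le\frac1{243}\cdot\frac{1-t_k}{t_k}=\frac1{243}\cdot\frac{w_{k-1}}{w_k},
\]
and therefore $\sum_{k\le8}w_kd_k\le1/243$.

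For the last outcome, $d_9\le1$ because revenue is nonnegative. Since $(3/4)^k\le1/(k-1)$ for $k=3,\dots,9$, the recurrence \eqref{eq:w} gives
\[
w_9\le w_2\prod_{k=3}^9\frac1{k-2}\le\frac1{5040}.
\]
The expected fraction lost is at most $1/243+1/5040<0.005$, which proves \eqref{eq:unif}.

Finally, $R$ and $U$ integrate the same nonnegative function over $[0,c]^2$, against the densities $f(v_1)f(v_2)$ and $c^{-2}$ respectively. Thus $(c\underline f)^2\,U\le R\le(c\overline f)^2\,U$. By \eqref{eq:unif} and Lemma~\ref{lem:ratio},
\[
\Rev(\pi)\ge0.995\,(c\underline f)^2\,\E[U^*(r)]
\qquad\text{and}\qquad
\OPT\le(c\overline f)^2\,\E[U^*(r)].
\]
The theorem follows.
\end{proof}

\section{Conclusions and Open Problems}

Both theorems of~\cite{CLXZ} have short proofs once signals are defined as posterior means of labels. For the FPTAS, the labels are intervals and a linear program chooses their distribution. For two symmetric bidders, a fixed lottery chooses them.

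The question in~\cite{CLXZ} of a simple scheme for three or more symmetric bidders is not settled here. We also leave open whether an FPTAS exists with no quantitative continuity assumption on the value distributions.

\appendix

\section{Discussion on the No-Point-Mass Assumption}\label{app:mass}

In~\cite[Appendix C.1]{CLXZ}, the no-point-mass assumption is invoked to conclude that $\max f_i<\infty$, and these maxima enter the Lipschitz constant and hence the constant in $O(\eps)$. This is our hypothesis $f_i\le M$. A distribution without atoms can nevertheless have an unbounded density. Since \eqref{eq:main} makes no continuity assumption, Algorithm~\ref{alg:lp} has guarantees in that case too. We keep the assumption $\E[v_i^2]\le Q$.

Suppose first that $|F_i(p)-F_i(p')|\le M|p-p'|^\alpha$ for a fixed $\alpha\in(0,1]$. By H\"older's inequality, this holds with $\alpha=1-1/q$ whenever the densities lie in $L^q$ for some $q>1$. In the notation of Lemma~\ref{lem:lip}, the first inequality of \eqref{eq:g} gives
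\[
|g_i(p_i(s))-g_i(p_i(s'))|\le\frac{2\delta V}{\rmin^2}+\frac{MV}{\rmin}\Big(\frac{2\delta V}{\rmin^2}\Big)^{\alpha}.
\]
Since $\E[V^{1+\alpha}]\le1+nQ$, we get $\omega=O(n^2m^{-\alpha})$. The conclusion of Theorem~\ref{thm:fptas} then holds with $m=\lceil(n^2/\eps)^{1/\alpha}\rceil$, the degree of the polynomial depending on $\alpha$.

Now suppose only that the $F_i$ have no atoms. Then each $g_i$ is continuous and $0\le g_i(p_i(s))\le V/\rmin$. By \eqref{eq:posted} and dominated convergence, $R(r,\cdot)$ is continuous on $[\rmin,1]^n$, hence uniformly continuous. So $\omega\to0$ as $m\to\infty$, and the revenue of Algorithm~\ref{alg:lp} converges to $\OPT$. We claim no rate of convergence in this case.

\end{document}
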